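# Nearly Tight Round Bounds for Quasimonotone Split Variational Inequalities with Fixed-Dimensional Output Sets and a Common Minty Solution

Claude

*Autonomous unpublished manuscript*

**Abstract:** Alakoya and Mewomo studied the split variational inequality problem with multiple output sets for pseudomonotone operators, and proposed extending their work to quasimonotone and non-monotone operators. We determine the cost of this extension, up to logarithmic factors, when the $N$ output spaces have a fixed dimension $k$ and there is a common Minty solution of normalized size. Cost is measured in rounds. One round allows $b$ evaluations of every output operator; the other data are known and all other computation is free. For $\nu$-Hölder operators, the optimal number of rounds for making every natural residual at most $\varepsilon$ is
$$\min\big\{N,\ 1+(b\,\varepsilon^{k/\nu})^{-2/(k+2)}\big\},$$
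up to powers of $\ln(1/\varepsilon)$. The lower bound holds for randomized algorithms and for gradients of quasiconvex functions. The upper bound is deterministic and needs no quasimonotonicity. Both bounds are proved for general concave moduli of continuity. In particular, with scalar Lipschitz outputs, $b=1$ and $N$ unrestricted, passing from pseudomonotone to quasimonotone operators raises the cost from $O(\ln(1/\varepsilon))$ to about $\varepsilon^{-2/3}$ rounds.

**Keywords:** split inverse problems; quasimonotone operators; Minty solution; oracle complexity; Tseng's extragradient method

**MSC:** 65K15; 47J25; 90C33; 90C60

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$ be continuous. The variational inequality problem (VIP) and its Minty problem have the solution sets
$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\},$$
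$$M(C,A)=\{x\in C:\langle Ay,y-x\rangle\ge0\ \ \forall y\in C\}.$$
A standard method for the VIP is that of Tseng [1], which uses two values of $A$ and one projection per step.

Split problems couple conditions in several spaces through linear maps. They began with the split feasibility problem of Censor and Elfving [2]. Censor, Gibali and Reich [3] replaced its two sets by VIPs, and Reich, Truong and Mai [4] allowed several output sets. Alakoya and Mewomo [5] combined the two extensions in the *split variational inequality problem with multiple output sets* (SVIPMOS): find
$$x\in\Omega:=VI(C,A)\cap\bigcap_{i=1}^N T_i^{-1}\big(VI(C_i,A_i)\big). \tag{1}$$
Here $T_i:H\to H_i$ is bounded and linear, $C_i\subset H_i$ is nonempty, closed and convex, and $A_i:H_i\to H_i$. Their relaxed inertial method is designed for uniformly continuous pseudomonotone operators, and it takes one Tseng step in all output spaces simultaneously. They name quasimonotone and non-monotone operators as a direction for further work.

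For a single VIP, the usual hypothesis for such operators is $M(C,A)\ne\emptyset$; see [6,7]. Under Minty-type conditions, Dang and Lan [8] obtained the dimension-free bound $O(\varepsilon^{-2/\nu})$ for $\nu$-Hölder operators. Anagnostides, Farina, Sandholm and Zhang [9] combined an extragradient step with the ellipsoid method. Their bound, for Lipschitz operators, is polynomial in the dimension and in $\ln(1/\varepsilon)$. Thus a single such VIP of small dimension is easy.

Many coupled problems of small dimension have been studied in the convex case. Dong, Jiang, Lee, Padmanabhan and Ye [10] minimize a sum of $N$ convex functions, each of boundedly many variables, with $O(N\ln(N/\varepsilon))$ subgradient evaluations. They also recall that interior-point methods need only about $\sqrt N$ iterations for this problem.

The familiar lower bounds for parallel methods [11–13] hide directions in a space of large dimension. They do not apply to (1) when the maps $T_i$ are known and each unknown operator acts on, say, the real line.

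We ask how many simultaneous rounds of evaluations are needed for (1) when $H_i=\mathbb R^k$ with $k$ fixed. We assume a common Minty solution $x^*$ with $\|x^*\|^2+\sum_i\|T_ix^*\|^2\le1$. Let $\omega$ be a known modulus of continuity of the output operators, allow $b$ evaluations of each of them per round, and put
$$\Lambda=\Lambda(\delta):=(b\,\delta^k)^{-2/(k+2)},\qquad 0<\delta\le\tfrac12. \tag{2}$$
Our results are as follows.

- Reaching residual $\omega(\delta)/3$ takes $\min\{N,\Lambda\}$ rounds, up to a factor $O(\ln^7(2/\delta))$ (Theorem 1). This holds for every randomized algorithm, already for quasimonotone operators without constraints. No choice of inertia, relaxation, step size or linesearch avoids it.
- Residual $57\,\omega(\delta)$ is reached deterministically in $O(\ln^2(2/\delta)\min\{N,1+\Lambda\})$ rounds (Theorem 2). No monotonicity beyond the common Minty solution is used. For $b=1$, the exponent $2k/(k+2)$ is smaller than both the extragradient exponent $2$ and the exponent $k$ of exhaustive search.
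- For $k=1$ and pseudomonotone operators, $O(\ln(1/\delta))$ rounds suffice for every $N$ (Example 1). The polynomial cost for scalar outputs therefore needs both many outputs and the loss of pseudomonotonicity.

To our knowledge, no matching bounds for this problem were known.

Several ingredients come from earlier work. The half-space obtained from a forward–backward step goes back to projection methods such as [14], and an extragradient step serves as a separation oracle in [9]. The entropic barrier [15] is combined with Grünbaum's inequality in [10]. We add adaptive weights, which remove the dependence on $N$, and an initial exploration at all scales. The lower bound borrows the idea of secret sharing [16]: each hidden location is a sum of several independent hidden vectors.

Section 2 contains definitions and auxiliary lemmas. Section 3 presents the hard problems and the algorithm, and Section 4 analyzes them. Section 5 gives applications, Section 6 gives two examples on the role of the hypotheses, and Section 7 concludes.

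## 2. Preliminaries

Throughout, $k\ge1$ is fixed and $\mathbb B$ is the closed unit ball of $\mathbb R^k$. Constants in $O(\cdot)$ depend only on $k$ unless stated otherwise. We put $C_0=C$, $A_0=A$ and $T_0=I$.

A *modulus* is a continuous, increasing, concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(1)\ge1$. Thus $\omega(s)/s$ is nonincreasing, and $s\le\omega(s)$ for $s\le1$.

**Definition 1.** An operator $A$ is said to be

(i) *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$;

(ii) *quasimonotone* if $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$;

(iii) *$\omega$-continuous* if $\|Ax-Ay\|\le\omega(\|x-y\|)$ for all $x,y$.

**Remark 1.** Every uniformly continuous operator on $\mathbb R^k$ is $\omega$-continuous for some modulus. For continuous $A$, the set $M(C,A)$ is closed, convex and contained in $VI(C,A)$. The two sets coincide if $A$ is also pseudomonotone [17].

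The natural residuals are
$$r_i(z)=\|z-P_{C_i}(z-A_iz)\|,\qquad i=0,\dots,N.$$
We call $x\in H$ an *$\varepsilon$-solution* if $r_i(T_ix)\le\varepsilon$ for $i=0,\dots,N$. If $A_i$ is $\omega$-continuous, nonexpansiveness of the projection gives
$$|r_i(z)-r_i(z')|\le2\|z-z'\|+\omega(\|z-z'\|). \tag{3}$$

**Definition 2.** An *$n$-round algorithm with batch size $b$* knows $H$, $C$, $A$, $\omega$ and all $C_i$ and $T_i$. In each of $n$ rounds it selects, from the earlier answers, at most $b$ points in each $H_i$, and it receives the values of $A_i$ at these points. It then returns a point of $H$.

The points selected in different spaces need not be images of one point of $H$. Computation between rounds is unrestricted. The selection rules may be randomized; they are measurable and defined for every sequence of answers. One iteration of the method in [5] takes two rounds with $b=1$.

**Lemma 1** (Grünbaum's inequality; see [18] and [10, Theorem 2.14]). *For a log-concave probability density on $\mathbb R^k$, every half-space containing the mean has probability at least $1/e$.*

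For a compact convex set $P\subset2\mathbb B$ with nonempty interior, the entropic barrier [15], shifted by a constant, is
$$F_P(z)=\sup_{\theta\in\mathbb R^k}\Big\{\langle\theta,z\rangle-\ln\frac{\int_Pe^{\langle\theta,u\rangle}\,du}{\operatorname{vol}(2\mathbb B)}\Big\}.$$
We include the proof of the standard properties that we need.

**Lemma 2.** *The function $F_P$ is convex, lower semicontinuous and nonnegative. It is differentiable on $\operatorname{int}P$ and equals $+\infty$ elsewhere. Moreover:*

(i) *If $z+\sigma\mathbb B\subset P$, then $F_P(z)\le k\ln(2/\sigma)$.*

(ii) *If $z\in\operatorname{int}P$, and $K$ is a closed half-space with $z\notin K$ and $\operatorname{int}(P\cap K)\neq\emptyset$, then*
$$F_{P\cap K}(z')\ge F_P(z)+\langle\nabla F_P(z),z'-z\rangle+\tfrac13\qquad\forall z'\in\mathbb R^k.$$

**Proof.** The function is a supremum of affine functions, and $\theta=0$ shows that it is nonnegative. If $z\notin\operatorname{int}P$, let $\theta$ tend to infinity along the normal of a separating hyperplane. This gives $F_P(z)=+\infty$.

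If $z\in\operatorname{int}P$, the function $\theta\mapsto\ln\int_Pe^{\langle\theta,u-z\rangle}du$ is smooth, strictly convex and coercive. Its unique minimizer $\theta$ is the only subgradient of $F_P$ at $z$, so $\theta=\nabla F_P(z)$. Stationarity says that $z$ is the mean of the density proportional to $e^{\langle\theta,u\rangle}$ on $P$.

For (i), Jensen's inequality gives $\int_Pe^{\langle\theta,u\rangle}du\ge\operatorname{vol}(\sigma\mathbb B)e^{\langle\theta,z\rangle}$ for every $\theta$.

For (ii), take $\theta=\nabla F_P(z)$. By Lemma 1, the integral over $P\cap K$ is at most $1-1/e$ times the integral over $P$. Insert this $\theta$ in the definition of $F_{P\cap K}(z')$ and use $-\ln(1-1/e)>1/3$. □

**Lemma 3.** *Let $\xi_1,\dots,\xi_t$ be independent and uniform on $\rho\mathbb B$. A guess for $\xi_q$ is an open ball of radius $W$. If the ball contains $\xi_q$, then $\xi_q$ is revealed; otherwise only the failure is reported. Suppose that an adaptive procedure makes at most $Q$ guesses for each $\xi_q$, where $Q(W/\rho)^k\le1/4$. Then it reveals all $t$ vectors with probability at most $2^{-t}$.*

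**Proof.** Put $\beta=(W/\rho)^k$. Given the history, an unrevealed $\xi_q$ is uniform on $\rho\mathbb B$ with its failed guesses removed. A new guess therefore succeeds with probability at most $\beta/(1-Q\beta)\le2\beta$.

Let $Q_q$ be the number of guesses still allowed for $\xi_q$, and let $Y$ be the product of $2\beta Q_q$ over the unrevealed indices. After a guess for an unrevealed $\xi_q$, the expected value of its factor is at most $2\beta+2\beta(Q_q-1)=2\beta Q_q$. Hence $Y$ is a nonnegative supermartingale. It starts at $(2\beta Q)^t\le2^{-t}$ and equals $1$ once all vectors are revealed. □

## 3. Main Results

We work under the following conditions.

**Assumption A.**

(A1) $H_i=\mathbb R^k$ and $A_i$ is $\omega$-continuous for $i=1,\dots,N$, and $A$ is continuous.

(A2) There is $x^*\in H$ with $T_ix^*\in M(C_i,A_i)$ for $i=0,\dots,N$.

(A3) This point satisfies $\sum_{i=0}^N\|T_ix^*\|^2\le1$.

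By Remark 1, (A2) reduces to $\Omega\ne\emptyset$ for pseudomonotone operators, which is the solvability hypothesis of [5]. Condition (A3) fixes the scale.

### 3.1. The Hard Problems

Fix $\delta\in(0,1/2]$. For $c\in\mathbb R^k$ and a $1$-Lipschitz function $\psi:[0,\infty)\to[0,\delta]$ with $\psi(0)=0$, define
$$A_{\psi,c}(z)=\frac{\omega(\delta)}{2\delta}\,\psi(\|z-c\|)\,\frac{z-c}{\|z-c\|},\qquad A_{\psi,c}(c)=0. \tag{4}$$

**Construction 1.** Given an integer $n\ge1$, put
$$D=n+2,\qquad t=\lceil2\log_2(4D)\rceil,\qquad m=\lceil\log_2(1/\delta)\rceil,$$
$$N_0=Dt^2(m+2),\qquad\rho=\frac1{(t+1)\sqrt{N_0}},\qquad W=8t\delta.$$
Let $H=(\mathbb R^k)^{Dt^2}$, with blocks $x_{j,p,q}$ for $1\le j\le D$ and $1\le p,q\le t$. Take $C=H$, $A=0$ and $C_i=\mathbb R^k$. Choose the blocks of $x^*$ independently and uniformly in $\rho\mathbb B$. Define the linear maps
$$S_{1,p}x=0,\qquad S_{j,p}x=\sum_{p'=1}^t x_{j-1,p',p}\quad(j\ge2).$$
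There are $N_0$ outputs, of two kinds.

*Guards.* For each $(j,p,q)$, the linear map is $x\mapsto x_{j,p,q}$. The operator is $A_{\psi,0}$ with $\psi(s)=\min\{(s-\rho)_+,\delta\}$.

*Wells.* For each $i=(j,p,q,l)$ with $0\le l\le m$, the linear map is
$$T_{j,p,q,l}\,x=S_{j,p}x+2^{-l}x_{j,p,q}. \tag{5}$$
The operator is $A_{\psi,\,T_ix^*}$ with $\psi(s)=\min\{s,\delta,(W-s)_+\}$.

The $t(m+1)$ wells with given $(j,p)$ form a *group*, and the $t$ groups with given $j$ form a *stage*.

**Remark 2.** The guards do not depend on $x^*$. A well vanishes outside a ball of radius $W$, so it is easy to solve any one well by staying away from it. The factors $2^{-l}$ in (5) make this impossible for the coupled problem (Lemma 5). The sums $S_{j,p}$ make it unlikely that a whole stage is located before the preceding one (Lemma 6).

### 3.2. The Algorithm

For $z\in\mathbb R^k$ and $s\in(0,1]$, the *test of $z$ at scale $s$* for output $i$ is the following Tseng step:
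$$\lambda=\frac{9s}{2\omega(9s)},\qquad y=P_{C_i}(z-\lambda A_iz),\qquad v=z-y-\lambda(A_iz-A_iy).$$
The test *accepts* if $\|z-y\|<9s$. Otherwise it *rejects* and returns
$$K=\{u\in\mathbb R^k:\langle v,z-u\rangle\ge2s\|v\|\}.$$
In two rounds, $b$ tests can be made for every output.

**Algorithm 1.** A weighted cutting method with Tseng steps for the SVIPMOS (1).

**Step 0.** Given $0<\sigma\le\delta\le1/2$, set
$$L=4k\ln(2/\sigma),\qquad\mu=\frac1{4L^2},\qquad\eta=\frac12\Big(\frac{\delta^2}b\Big)^{1/(k+2)}.$$
For $i=1,\dots,N$, set $P_i=2\mathbb B$, $\alpha_i=1$ and $w_i=0$.

**Step 1.** For each $s\in\{\sigma,2\sigma,4\sigma,\dots\}$ with $s\le1$, take an $s$-net of $(2s/\eta)\mathbb B$ with at most $(1+4/\eta)^k$ points. For every output $i$, test all these points at scale $s$, and intersect $P_i$ with the returned half-spaces.

**Step 2.** Let $x$ minimize
$$f(x)=\|x\|^2+\sum_{i=1}^N\alpha_i\|T_ix\|^2+\mu\sum_{i:\,w_i>0}w_iF_{P_i}(T_ix)$$
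over $X=\{x\in M(C,A):T_ix\in P_i,\ i=1,\dots,N\}$.

**Step 3.** For every $i\ge1$, test $z_i=T_ix$ at scale $\sigma$. Let $J$ be the set of indices for which the test rejects and $\|z_i\|>\sigma$.

**Step 4.** If $\eta^2\sum_{i\in J}\|z_i\|^2\le\delta^2$, return $x$.

**Step 5.** For each $i\in J$, intersect $P_i$ with the returned half-space. If, in addition, $\|z_i\|^2>2w_i$, then *promote* $i$: set $w_i:=\|z_i\|^2$ and $\alpha_i:=\alpha_i+1/L$. Go to Step 2.

**Remark 3.** Step 2 is a convex problem in known data and uses no evaluations. Our bounds concern rounds, and we make no claim about the arithmetic cost of this step.

## 4. Complexity Analysis

### 4.1. The Lower Bound

**Lemma 4.** *Every problem in Construction 1 satisfies Assumption A, and all its operators are quasimonotone.*

**Proof.** For unit vectors $e,e'$ and $s,s'\ge0$,
$$\begin{aligned}\|\psi(s)e-\psi(s')e'\|^2&=(\psi(s)-\psi(s'))^2+\psi(s)\psi(s')\|e-e'\|^2\\&\le(s-s')^2+ss'\|e-e'\|^2=\|se-s'e'\|^2.\end{aligned}$$
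Since also $\psi\le\delta$, the values of (4) at two points at distance $d$ differ by at most $\omega(\delta)\min\{d/(2\delta),1\}\le\omega(d)$. This proves (A1).

If $\langle A_{\psi,c}z,z'-z\rangle>0$, then $\langle z-c,z'-z\rangle>0$. Hence $\langle z'-c,z'-z\rangle>0$, and so $\langle A_{\psi,c}z',z'-z\rangle\ge0$. Thus (4) is quasimonotone.

The center $c$ is a Minty solution for (4), which gives (A2) for the wells. A guard vanishes on $\rho\mathbb B$, and $\langle z,z-z^*\rangle\ge0$ whenever $\|z\|\ge\rho\ge\|z^*\|$. This gives (A2) for the guards.

Finally, each map (5) involves at most $t+1$ blocks, and each block occurs in at most $(t+1)(m+1)$ wells. By the Cauchy–Schwarz inequality,
$$\sum_{i=0}^{N_0}\|T_ix\|^2\le\big(2+(t+1)^2(m+1)\big)\|x\|^2\le(t+1)^2(m+2)\|x\|^2.$$
Since $\|x^*\|^2\le Dt^2\rho^2$, we obtain (A3). □

**Lemma 5.** *Suppose that $\delta\le\rho$. If $x$ is an $\omega(\delta)/3$-solution of a problem in Construction 1, then $\|T_ix-T_ix^*\|<\delta$ for every well $i$.*

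**Proof.** Put $u=x-x^*$. There are no constraints, so $r_i(z)=\|A_iz\|$. Hence the value of $\psi$ at each output is less than $\delta$. For the guards, this gives $\|x_{j,p,q}\|<\rho+\delta$, and therefore $\|u_{j,p,q}\|\le3\rho$. For a well, it gives the implication
$$\|T_iu\|\le W-\delta\ \Longrightarrow\ \|T_iu\|<\delta. \tag{6}$$

We use induction on $j$, with the hypothesis that $\|S_{j,p}u\|\le4t\delta$ for every $p$. It holds for $j=1$. Fix $p,q$ and write $e_l=T_{j,p,q,l}\,u$. Since $2^{-m}\rho\le\delta$,
$$\|e_m\|\le(4t+3)\delta\le W-\delta,$$
so $\|e_m\|<\delta$ by (6). If $l\ge1$ and $\|e_l\|<\delta$, the identity $e_{l-1}=2e_l-S_{j,p}u$ gives
$$\|e_{l-1}\|\le(4t+2)\delta\le W-\delta.$$
Applying (6) again, we get $\|e_{l-1}\|<\delta$. Thus the assertion holds for all wells of stage $j$.

Moreover, $u_{j,p,q}=2(e_0-e_1)$ has norm less than $4\delta$. Summing $t$ such blocks gives the induction hypothesis for $j+1$. □

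An evaluation of well $i$ at $z$ is a *hit* if $\|z-T_ix^*\|<W$. Every other evaluation of a well returns zero. A group is hit when one of its wells is hit.

**Lemma 6.** *Put $Q=(n+1)\,b\,t(m+1)$, and suppose that*
$$Q\,(W/\rho)^k\le\tfrac14. \tag{7}$$
*Then a deterministic $(n+1)$-round algorithm hits all groups of stage $D$ with probability at most $1/4$.*

**Proof.** Let $\tau_{j,p}$ be the first round in which group $(j,p)$ is hit, with $\tau_{j,p}=\infty$ if there is none. Put $\tau_j=\max_p\tau_{j,p}$. For $j<D$, consider the event
$$E_{j,p}=\big\{\tau_{j+1}\le\min\{\tau_{j,p},\,n+1\}\big\}.$$
We claim that $\Pr(E_{j,p})\le2^{-t}$.

Consider a modified run in which all evaluations in group $(j,p)$ are answered by zero. The true and modified runs receive the same answers before round $\tau_{j,p}$. They therefore select the same points up to and including that round. On $E_{j,p}$, the modified run hits all groups of stage $j+1$.

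Now condition on all blocks of $x^*$ except $\xi_q=x^*_{j,p,q}$, $q=1,\dots,t$. Outside group $(j,p)$, the vector $\xi_q$ affects only the operators of group $(j+1,q)$. The center of each well in that group is $\xi_q$ plus a fixed vector. An evaluation of such a well is thus a guess for $\xi_q$ in the sense of Lemma 3. If the guess fails, the answer is zero. Once $\xi_q$ is revealed, all answers in the group can be computed.

So the modified run can be simulated with at most $Q$ guesses for each $\xi_q$, by treating the evaluations of a round in a fixed order. Hitting all groups of stage $j+1$ means revealing all the $\xi_q$. Lemma 3 proves the claim.

Since $t\ge4$, we have $t2^{-t}\le2^{-t/2}\le1/(4D)$. Hence, with probability at least $3/4$, none of the events $E_{j,p}$ occurs. In that case $\tau_{j+1}\le n+1$ implies $\tau_j<\tau_{j+1}$. Then $\tau_D\le n+1$ would give
$$1\le\tau_1<\dots<\tau_D\le n+1,$$
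which is impossible because $D=n+2$. □

**Theorem 1.** *There is $c_k>0$ with the following property. Let $\omega$ be a modulus, let $0<\delta\le1/2$, and let $N,b,n$ be positive integers with*
$$n\le c_k\,\frac{\min\{N,\Lambda(\delta)\}}{\ln^7(2/\delta)}.$$
*For every randomized $n$-round algorithm with batch size $b$, there is a problem with $N$ outputs satisfying Assumption A on which it returns an $\omega(\delta)/3$-solution with probability at most $1/4$. In this problem $H$ is finite-dimensional, $C=H$, $A=0$, $C_i=\mathbb R^k$, and every $A_i$ is quasimonotone.*

**Proof.** Put $\ell=\ln(2/\delta)>1$ and take $c_k\le1$. Then $n\le\Lambda\le\delta^{-2}$. In Construction 1 we therefore have
$$t=O(\ell),\qquad m=O(\ell),\qquad N_0=O(n\ell^3),$$
$$Q=O(nb\ell^2),\qquad W/\rho=O(\delta\,n^{1/2}\ell^{7/2}).$$
Since $b\delta^k=\Lambda^{-(k+2)/2}$,
$$Q(W/\rho)^k=O\big((n/\Lambda)^{(k+2)/2}\,\ell^{(7k+4)/2}\big)=O\big(c_k^{(k+2)/2}\big).$$
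For small enough $c_k$, condition (7) holds and $N_0\le N$. Condition (7) also implies $\delta\le\rho$. Add $N-N_0$ outputs with $T_i=0$ and $A_i=0$. By Lemma 4, all the resulting problems have the stated properties. Their known data do not depend on $x^*$.

Fix the random seed of the algorithm. Append one round in which each $A_i$ is evaluated at $T_ix$, where $x$ is the returned point. If $x$ is an $\omega(\delta)/3$-solution, this round hits every well, by Lemma 5. By Lemma 6, this has probability at most $1/4$ over $x^*$. Averaging over the seed and using Fubini's theorem, we find a value of $x^*$ for which the success probability is at most $1/4$. □

### 4.2. The Upper Bound

In this subsection Assumption A holds, and $z_i^*=T_ix^*$.

**Lemma 7.** *If the test of $z$ at scale $s$ accepts, then $r_i(z)\le54\,\omega(s)$. If it rejects, then $K$ is a half-space that contains $z_i^*+s\mathbb B$ and has distance $2s$ from $z$.*

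**Proof.** Put $d=\|z-y\|$. The vector $v-\lambda A_iy=z-\lambda A_iz-y$ belongs to the normal cone of $C_i$ at $y$.

Suppose that $d<9s$. We have $y=P_{C_i}(y-A_iy+v/\lambda)$, so
$$r_i(y)\le\|v\|/\lambda\le d/\lambda+\omega(d)\le3\,\omega(9s).$$
By (3), $r_i(z)\le4\,\omega(9s)+18s\le54\,\omega(s)$.

Suppose that $d\ge9s$. Concavity gives $\lambda\,\omega(d)\le d/2$. Hence $\langle v,z-y\rangle\ge d^2/2$ and $0<\|v\|\le3d/2$. By the normal cone property and (A2),
$$\langle v,y-z_i^*\rangle=\langle v-\lambda A_iy,\,y-z_i^*\rangle+\lambda\langle A_iy,\,y-z_i^*\rangle\ge0.$$
It follows that $\langle v,z-z_i^*\rangle\ge d^2/2\ge3s\|v\|$, which proves the assertion. □

**Lemma 8.** *Throughout Algorithm 1, $z_i^*+\sigma\mathbb B\subset P_i$ and $1\le\alpha_i\le2$. The minimum $\Phi$ in Step 2 is attained and satisfies*
$$0\le\Phi\le2+\mu L\sum_{i=1}^Nw_i. \tag{8}$$
*After Step 1,*
$$r_i(z)\le57\,\omega\big(\max\{\sigma,\eta\|z\|\}\big)\qquad\forall z\in P_i. \tag{9}$$

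**Proof.** The inclusion holds initially by (A3), and Lemma 7 preserves it.

The first promotion of $i$ gives $w_i>\sigma^2$. Each later one more than doubles $w_i$, and always $w_i\le4$. So $i$ is promoted at most $1+2\log_2(2/\sigma)\le L$ times, and $\alpha_i\le2$.

The set $X$ is closed and convex and contains $x^*$. The function $f$ is nonnegative, convex, lower semicontinuous and coercive. By (A3) and Lemma 2(i), $f(x^*)\le2+\mu L\sum_iw_i$. This proves attainment and (8).

For $z\in P_i$ we have $\max\{\sigma,\eta\|z\|\}\le1$. Choose the scale $s$ of Step 1 with $s\le\max\{\sigma,\eta\|z\|\}<2s$. Some net point of that scale lies within $s$ of $z$. A rejection of this point would have removed $z$ from $P_i$, so it was accepted. Lemma 7 and (3) give $r_i(z)\le54\,\omega(s)+3\,\omega(s)$. □

**Lemma 9.** *Consider one execution of Step 5. Let $J'\subset J$ be the set of promoted indices, and let $\Phi$ and $\Phi^+$ be the minima in Step 2 before and after it. With $w_i$ denoting the weights before the update,*
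$$\Phi^+\ge\Phi+\frac1{2L}\sum_{i\in J'}\|z_i\|^2+\frac\mu3\sum_{i\in J}w_i. \tag{10}$$

**Proof.** A superscript $+$ denotes updated data. Let $x'\in X^+\subset X$ and $z_i'=T_ix'$. If $w_i>0$, then $F_{P_i}(z_i)$ is finite, so $z_i\in\operatorname{int}P_i$. Thus $f$ is differentiable at $x$, and
$$\langle\nabla f(x),x'-x\rangle\ge0. \tag{11}$$

For $w_i>0$ we have
$$F_{P_i^+}(z_i')\ge F_{P_i}(z_i)+\langle\nabla F_{P_i}(z_i),z_i'-z_i\rangle+\tfrac13\mathbf 1_{\{i\in J\}}.$$
This follows from convexity if $i\notin J$, and from Lemmas 2(ii) and 7 if $i\in J$.

The barriers are nonnegative and $w_i^+\ge w_i$, so replacing $w_i^+$ by $w_i$ does not increase $f^+$. Expanding the quadratic terms about $x$, and using $\alpha_i\ge1$ and (11), we obtain
$$f^+(x')\ge f(x)+\sum_{i\in J'}\Big(\|z_i'-z_i\|^2+\frac{\|z_i'\|^2}L\Big)+\frac\mu3\sum_{i\in J}w_i.$$
Each term of the first sum is at least $\|z_i\|^2/(L+1)\ge\|z_i\|^2/(2L)$. Minimizing over $x'$ gives (10). □

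**Theorem 2.** *Suppose that Assumption A holds and $0<\sigma\le\delta\le1/2$. There is a deterministic algorithm with batch size $b$ that uses*
$$O\big(\ln^2(2/\sigma)\,\min\{N,\,1+\Lambda(\delta)\}\big)$$
*rounds and returns $x\in VI(C,A)$ such that, for some numbers $d_i\ge0$,*
$$r_i(T_ix)\le57\,\omega(\max\{\sigma,d_i\})\quad(i=1,\dots,N),\qquad\sum_{i=1}^Nd_i^2\le\delta^2. \tag{12}$$
*In particular, $\sigma=\delta$ gives a $57\,\omega(\delta)$-solution.*

**Proof.** We first analyze Algorithm 1. Consider its first $j$ executions of Step 5, for any $j$. Let $U$ be the total of $\sum_{i\in J'}\|z_i\|^2$ over these executions, and let $V$ be the total of $\sum_{i\in J\setminus J'}\|z_i\|^2$.

An index in $J\setminus J'$ satisfies $w_i\ge\|z_i\|^2/2$. The final weights satisfy $\sum_iw_i\le U$, because each positive weight is one of the terms of $U$. Summing (10) and using (8), we get
$$\frac U{2L}+\frac{V}{24L^2}\le2+\frac U{4L}.$$
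Hence $U+V\le48L^2$.

By Step 4, each execution of Step 5 contributes more than $\delta^2/\eta^2=4/\Lambda$ to $U+V$. So there are at most $12L^2\Lambda$ executions, and Steps 2–5 use at most $2(1+12L^2\Lambda)$ rounds.

Step 1 has at most $L$ scales, and its tests do not depend on one another. Since $\eta^{-k}/b=2^k\Lambda$, it uses at most
$$2\big\lceil L(1+4/\eta)^k/b\big\rceil=O(1+L\Lambda)$$
rounds.

At termination, put $d_i=\eta\|z_i\|$ for $i\in J$ and $d_i=0$ otherwise. Then $\sum_id_i^2\le\delta^2$. The residual bound follows from (9) if $i\in J$ or $\|z_i\|\le\sigma$. In all other cases the test accepted, and Lemma 7 applies. Also $x\in M(C,A)\subset VI(C,A)$.

It remains to obtain the bound in terms of $N$. For this we use a variant of Algorithm 1. Omit Step 1, start with $w_i=4$ for all $i$, let $J$ contain all rejected indices, and stop when $J=\emptyset$. No promotion occurs, and the proofs of (8) and (10) are unchanged. Each execution of Step 5 now raises $\Phi$ by at least $4\mu/3$, while $\Phi\le2+4\mu LN$. There are therefore at most $6L^2+3LN$ executions. At termination all tests accept, so (12) holds with $d_i=0$.

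We use the variant if $N\le1+\Lambda$, and Algorithm 1 otherwise. □

## 5. Applications

### 5.1. Hölder and Lipschitz Operators

Let $\omega(s)=s^\nu$ with $0<\nu\le1$. Consider all problems with $N$ quasimonotone output operators that satisfy Assumption A. Let $\mathcal R$ be the least number of rounds in which a randomized algorithm with batch size $b$ finds an $\varepsilon$-solution of each of them with probability at least $1/2$.

**Theorem 3.** *Let $0<\varepsilon\le1/6$ and put*
$$\Gamma=\min\big\{N,\ 1+(b\,\varepsilon^{k/\nu})^{-2/(k+2)}\big\}.$$
*There are constants $c,c'>0$, depending only on $k$ and $\nu$, such that*
$$\frac{c\,\Gamma}{\ln^7(1/\varepsilon)}\le1+\mathcal R\le c'\,\Gamma\ln^2(1/\varepsilon).$$
*The upper bound is attained deterministically on all problems satisfying Assumption A. For $\nu=1$, the same bounds hold for the stronger requirement $\sum_{i=0}^Nr_i(T_ix)^2\le\varepsilon^2$, with $\ln^2(N/\varepsilon)$ in the upper bound.*

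**Proof.** For the lower bound, apply Theorem 1 with $\delta=(3\varepsilon)^{1/\nu}$ and the largest admissible $n$. If no positive integer is admissible, the bound follows from $1+\mathcal R\ge1$. For the upper bound, apply Theorem 2 with $\sigma=\delta=(\varepsilon/57)^{1/\nu}$.

For the last assertion, the lower bound carries over because the requirement is stronger. For the upper bound take $\delta=\varepsilon/81$ and $\sigma=\delta/\sqrt N$. Then (12) gives $\sum_ir_i(T_ix)^2\le57^2(N\sigma^2+\delta^2)\le\varepsilon^2$. □

**Remark 4.** For Lipschitz operators, $b=1$ and large $N$, the orders are $\varepsilon^{-2/3}$, $\varepsilon^{-1}$ and $\varepsilon^{-6/5}$ for $k=1,2,3$. The exponent tends to the extragradient exponent $2$ as $k$ grows.

At the accuracy $\varepsilon=b^{-1/k}N^{-(k+2)/(2k)}$ we have $\Gamma=N$. So even with a batch size polynomial in $N$, an inverse-polynomial accuracy can require $N$ rounds, up to logarithms. This contrasts with the roughly $\sqrt N$ interior-point iterations available for sums of convex functions [10, Section 1.2].

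### 5.2. Split Quasiconvex Minimization with Multiple Output Sets

The results of [5] are applied there to simultaneous convex minimization. We consider the quasiconvex analogue. Let $g_0:H\to\mathbb R$ and $g_i:\mathbb R^k\to\mathbb R$, $i=1,\dots,N$, be continuously differentiable and quasiconvex, and put $A_i=\nabla g_i$. An $\varepsilon$-solution is then a simultaneous approximate stationary point.

**Theorem 4.** *Consider the problems in which $\nabla g_1,\dots,\nabla g_N$ are $\omega$-continuous and some $x^*$ satisfying (A3) has $T_ix^*\in\arg\min_{C_i}g_i$ for $i=0,\dots,N$. Theorems 1 and 2 hold for this class. Theorem 1 remains true if each evaluation also returns the value of $g_i$.*

**Proof.** Let $y\in C_i$. By quasiconvexity, $g_i\le g_i(y)$ on the segment from $y$ to $T_ix^*$. Hence $\langle\nabla g_i(y),y-T_ix^*\rangle\ge0$. This is (A2), so Theorem 2 applies.

In Construction 1, the guards and the wells are the gradients of
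$$\frac{\omega(\delta)}{2\delta}\int_0^{\|z\|}\psi(s)\,ds\qquad\text{and}\qquad-\frac{\omega(\delta)}{2\delta}\int_{\|z-T_ix^*\|}^\infty\psi(s)\,ds,$$
with their respective functions $\psi$. Both are nondecreasing functions of a distance, hence quasiconvex, and both are minimized at $T_ix^*$. The first does not depend on $x^*$, and the second vanishes unless the evaluation is a hit. The proof of Lemma 6 therefore also covers function values. □

## 6. Examples

The first example shows that Theorem 1 fails for pseudomonotone operators when $k=1$.

**Example 1.** Let $k=1$, suppose that Assumption A holds, and let all output operators be pseudomonotone. By Remark 1, $I_i=VI(C_i,A_i)\cap[-1,1]$ is a closed interval containing $T_ix^*$.

One evaluation at $z\in[-1,1]$ decides whether $z$ lies in $I_i$, to its left or to its right. Indeed, if $z\notin C_i$, the side is known. If $z\in C_i$ and $r_i(z)>0$, then $A_iz\ne0$, and the Minty inequality determines the side.

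Bisection for both endpoints gives, in $2\lceil\log_2(2/\delta)\rceil$ rounds, intervals $P_i\supset I_i$ whose points all lie within $\delta$ of $I_i$. The set $\{x\in M(C,A):T_ix\in P_i\ \forall i\ge1\}$ is known and contains $x^*$. By (3), each of its points is a $3\,\omega(\delta)$-solution. The number of rounds does not depend on $N$.

The second example shows that (A2) cannot be replaced by $\Omega\ne\emptyset$ in Theorem 2, even for one quasimonotone output.

**Example 2.** Let $N=1$, $H=C=C_1=\mathbb R^k$, $A=0$ and $T_1=I$. Fix a unit vector $e$, choose $\xi$ uniformly in $\frac12\mathbb B$, and put
$$A_1z=\frac{\omega(\delta)}{\delta}\min\{\delta,\|z-\xi\|\}\,e.$$
This operator is $\omega$-continuous. It is quasimonotone because its values are nonnegative multiples of one vector. Moreover, $\Omega=\{\xi\}$, and $\xi$ satisfies the size bound in (A3).

All evaluations at distance at least $\delta$ from $\xi$ give the same answer, while every $\omega(\delta)/3$-solution lies within $\delta$ of $\xi$. An $n$-round algorithm therefore succeeds with probability at most $(nb+1)(2\delta)^k$. The order of exhaustive search cannot be improved here.

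## 7. Conclusions

We determined, up to logarithmic factors, the number of evaluation rounds needed for the SVIPMOS with Hölder operators on output spaces of fixed dimension, given a common Minty solution of normalized size. Quasimonotone operators already attain the worst case, and dropping quasimonotonicity costs at most further logarithmic factors. For scalar outputs, the step from pseudomonotone to quasimonotone operators changes the complexity from logarithmic to polynomial.

Our results concern approximate solutions and do not assert convergence to a minimum-norm solution. The exact logarithmic factors remain open. So does the question of whether the upper bound can be reached with iterations as cheap as those of Tseng's method.

## References

1. Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **2000**, *38*, 431–446.
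2. Censor, Y.; Elfving, T. A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **1994**, *8*, 221–239.
3. Censor, Y.; Gibali, A.; Reich, S. Algorithms for the split variational inequality problem. *Numer. Algorithms* **2012**, *59*, 301–323.
4. Reich, S.; Truong, M.T.; Mai, T.N.H. The split feasibility problem with multiple output sets in Hilbert spaces. *Optim. Lett.* **2020**, *14*, 2335–2353.
5. Alakoya, T.O.; Mewomo, O.T. A relaxed inertial Tseng's extragradient method for solving split variational inequalities with multiple output sets. *Mathematics* **2023**, *11*, 386.
6. Ye, M.; He, Y. A double projection method for solving variational inequalities without monotonicity. *Comput. Optim. Appl.* **2015**, *60*, 141–150.
7. Liu, H.; Yang, J. Weak convergence of iterative methods for solving quasimonotone variational inequalities. *Comput. Optim. Appl.* **2020**, *77*, 491–508.
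8. Dang, C.D.; Lan, G. On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. *Comput. Optim. Appl.* **2015**, *60*, 277–310.
9. Anagnostides, I.; Farina, G.; Sandholm, T.; Zhang, B.H. A polynomial-time algorithm for variational inequalities under the Minty condition. *arXiv* **2025**, arXiv:2504.03432.
10. Dong, S.; Jiang, H.; Lee, Y.T.; Padmanabhan, S.; Ye, G. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. *arXiv* **2022**, arXiv:2208.03811.
11. Nemirovski, A. On parallel complexity of nonsmooth convex optimization. *J. Complexity* **1994**, *10*, 451–463.
12. Diakonikolas, J.; Guzmán, C. Lower bounds for parallel and randomized convex optimization. *arXiv* **2018**, arXiv:1811.01903.
13. Bubeck, S.; Jiang, Q.; Lee, Y.T.; Li, Y.; Sidford, A. Complexity of highly parallel non-smooth convex optimization. *arXiv* **2019**, arXiv:1906.10655.
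14. Solodov, M.V.; Tseng, P. Modified projection-type methods for monotone variational inequalities. *SIAM J. Control Optim.* **1996**, *34*, 1814–1830.
15. Bubeck, S.; Eldan, R. The entropic barrier: Exponential families, log-concave geometry, and self-concordance. *Math. Oper. Res.* **2019**, *44*, 264–276.
16. Shamir, A. How to share a secret. *Commun. ACM* **1979**, *22*, 612–613.
17. Cottle, R.W.; Yao, J.C. Pseudo-monotone complementarity problems in Hilbert space. *J. Optim. Theory Appl.* **1992**, *75*, 281–295.
18. Lovász, L.; Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms* **2007**, *30*, 307–358.
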